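# Backfitting for additive quantile models: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the ordinary and smooth backfitting estimators of Lee, Mammen and Park (2010) are asymptotically normal. Each quantile update is linearized on a single finite net, and monotonicity extends the result to all other inputs. No chaining and no theory of mean regression backfitting are needed. The proof also reveals a term that is missing from the published bias formulas, including those of the 2012 correction. We prove the theorem with this term, under the original assumptions, and show by an example that the term cannot be omitted.

## 1. Introduction

Additivity is one of the simplest structures that allow a function of many covariates to be estimated at a univariate rate. For conditional means, the ordinary backfitting algorithm of Buja, Hastie and Tibshirani (1989) was analyzed by Opsomer and Ruppert (1997). Smooth backfitting was introduced and analyzed by Mammen, Linton and Nielsen (1999). Hiabu, Mammen and Meyer (2022) simplified the theory of its local linear version by viewing the estimator as a projection of the data.

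For conditional quantiles, Fan and Gijbels (1996) proposed a backfitting algorithm, Horowitz and Lee (2005) studied a two-stage estimator, and Kong, Linton and Xia (2010) treated marginal integration. The limit distribution of the two local constant backfitting estimators is the subject of Theorem 2.2 of Lee, Mammen and Park (2010), henceforth LMP. Its statement was amended in Lee, Mammen and Park (2012), and varying coefficient models were considered in Lee, Mammen and Park (2014). LMP derive a uniform Bahadur expansion by chaining and use it to pass to an artificial mean regression model. They then analyze backfitting in that model, which calls for a second empirical process argument and for the operator theory of Mammen, Linton and Nielsen (1999).

The purpose of this paper is to give a shorter and complete proof. We work with the derivative of the check loss, which is monotone in the input functions. After a deterministic centering, the relevant inputs are close to functions with small $L_1$ norm and small Lipschitz constant. For these, one net and one union bound suffice. The only operators that we iterate are conditional expectations under a fixed density. The same argument covers both estimators, every dimension and the boundary. The only probabilistic results we quote are Bernstein's inequality and Lindeberg's central limit theorem.

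One change in the statement is unavoidable. The published bias lacks a term of order $n^{-2/5}$ that comes from the slope of the error density at zero, and **without this term the theorem is false in general**. We prove the theorem with the term included. This gives the published assertion in every case in which it is true.

Several ingredients are borrowed. From LMP we take three ideas: the stability of quantiles under uniform perturbations, the representation of smooth backfitting by randomized covariates, and the comparison with a linear recursion over a logarithmic number of cycles. The combination of a grid, monotonicity and Bernstein's inequality goes back to Bahadur (1966). The net is that of Kolmogorov and Tikhomirov (1959). Lemma 4.2 is a known fact about alternating projections; see Lemma 1 of Mammen, Linton and Nielsen (1999). We prove it by the energy argument familiar from subspace correction methods [Xu (1992)]. For a single covariate, the additional bias term is contained in the classical expansion for kernel quantile estimators; see Jones and Hall (1990).

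Section 2 states the results. Section 3 evaluates the additional bias and gives the counterexample. The proofs of the main results are in Section 4.

## 2. Main results

Let $(X^i,\varepsilon^i)$, $1\le i\le n$, be independent copies of $(X,\varepsilon)$, and let

$$
Y^i=m_0+m_1(X_1^i)+\dots+m_d(X_d^i)+\varepsilon^i .
$$

Write $F(\cdot|u)$ and $f(\cdot|u)$ for the distribution function and density of $\varepsilon$ given $X=u$, and suppose that $F(0|u)=\alpha\in(0,1)$. Each $m_j$ has a bounded second derivative on $I_j=[a_j,b_j]$; this smoothness is tacit in LMP. The components satisfy $\int m_jw_j=0$ for weight functions $w_j$, scaled so that $\int w_j=1$. Put $N_jg=g-\int gw_j$.

Let $K_j(x,u)$ be a kernel on $I_j\times I_j$ with bandwidth $h_j$. The two methods differ only in the choice of auxiliary variables $U_1,\dots,U_d$. For ordinary backfitting (BF), $U_k=X_k$. For smooth backfitting (SBF), the $U_k$ are independent given $(X,\varepsilon)$, with densities $K_k(\cdot,X_k)$. Let $E_U$ denote integration over these variables with the data held fixed. With $\tau_\alpha(t)=t\{\alpha-1(t<0)\}$, the update of the $j$th component is $\hat m_j=N_j\hat\theta$, where

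$$
\hat\theta(x)\in\mathop{\arg\min}_{\theta\in\Theta}\sum_{i=1}^nK_j(x,X_j^i)\,E_U\,\tau_\alpha\Big(Y^i-\theta-\hat m_0-\sum_{k\ne j}\hat m_k(U_k^i)\Big).\tag{2.1}
$$

The interior of $\Theta$ contains the range of every $m_j$, and any measurable choice of minimizer is allowed. A cycle updates $j=1,\dots,d$ in turn. We write $\hat m_j^{[\nu]}$ for the result of $\nu$ cycles started at $\hat m_2^{[0]},\dots,\hat m_d^{[0]}$.

The intercept $\hat m_0$ affects $\hat m_j$ only through the restriction to $\Theta$, and LMP leave its computation open. We let it start at a consistent value. Afterwards it may be held fixed, absorb the constants removed by $N_j$, or be refitted as an $\alpha$-quantile of the current residuals.

Put $h=n^{-1/5}$, so that $(nh)^{-1/2}=h^2$. Let $p(u)=f(0|u)f_X(u)$, with one- and two-dimensional marginals $p_j$ and $p_{jk}$. We write $\|\cdot\|$ for the supremum norm, maximized over components in the case of a tuple. We write $\|\cdot\|_1$ for the Lebesgue $L_1$ norm and $\operatorname{Lip}$ for the Lipschitz constant. The letter $C$ denotes generic constants.

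The assumptions below are those of the amended theorem, with a few unused requirements removed. We keep the labels of LMP, whose (A7) is not a hypothesis of the theorem.

- **(A1)** $X$ takes values in $I_1\times\dots\times I_d$, where its density $f_X$ is continuous and positive.
- **(A2)** $0\le K_j\le C/h_j$, and $K_j(x,u)=0$ if $|x-u|>C_Sh_j$. Also $0\le w_j(x)\le C(x-a_j)(b_j-x)$.
- **(A3)** $C^{-1}\le f(0|u)\le C$, and $|f(t|u)-f(0|u)|\le C|t|$ for all $u$ and all $t$ in a fixed neighborhood of zero.
- **(A4)** $C^{-1}h\le h_j\le Ch$.
- **(A8)** $|\partial_x^2K_j(x,u)|\le Ch_j^{-3}$, $\int K_j(x,u)\,du\ge C^{-1}$ and $\int K_j(x,u)\,dx=1$. If $x$ and $u$ are at distance at least $C_S'h_j$ from the endpoints, then $K_j(x,u)=h_j^{-1}K((x-u)/h_j)$, where $\int K=1$ and $\int vK(v)\,dv=0$.
- **(A9)** $p_j$ and $p_{jk}$ have bounded second derivatives in $x_j$. Both $p_{jk}$ and $\partial p_{jk}/\partial x_j$ are continuous in $x_k$.

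The conditions on the starting values involve constants $0<\rho\le1$, $\Delta_1,\Delta_2>0$ and $0\le\xi\le(1+\rho)\Delta_1$, with

$$
\Delta:=\frac25-\frac{4+4\rho}{10+15\rho}-\Delta_1>0 .
$$

For $k=2,\dots,d$ we assume the following.

- **(A5)** $\hat m_k^{[0]}-m_k=O_P(n^{-2/5+\Delta})$ uniformly on $[a_k+C_Sh_k,\,b_k-C_Sh_k]$.
- **(A6)** $\|\hat m_k^{[0]}-\tilde m_k\|=O_P(n^{-2/5-\Delta_2})$ for a random function $\tilde m_k$ with $|\tilde m_k'(x)-\tilde m_k'(x')|\le Cn^\xi|x-x'|^\rho$ on $I_k$.

Our first result describes a single update. Local constant smoothing has a bias of order $h$ at the boundary. We remove it by centering at $\bar m_j=m_j+A_j$, where

$$
A_j(x)=m_j'(x)\,\frac{\int(u-x)K_j(x,u)\,du}{\int K_j(x,u)\,du}.
$$

Put $\bar p_j(x)=\int K_j(x,u)p_j(u)\,du$ and

$$
D_j(x)=\bar m_j(x)-m_j(X_j)+\sum_{k\ne j}\{\bar m_k(U_k)-m_k(X_k)\}.
$$

The linearized update is $L_jg=\zeta_j+B_j-\sum_{k\ne j}P_{jk}g_k$, with

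$$
\begin{aligned}
\zeta_j(x)&=\bar p_j(x)^{-1}\,n^{-1}\sum_{i=1}^nK_j(x,X_j^i)\{\alpha-1(\varepsilon^i\le0)\},\\
B_j(x)&=\bar p_j(x)^{-1}\,E\big[K_j(x,X_j)\{\alpha-F(D_j(x)|X)\}\big],\\
P_{jk}g_k(x)&=\bar p_j(x)^{-1}\,E\big[K_j(x,X_j)f(0|X)g_k(U_k)\big].
\end{aligned}
$$

These are the noise, the smoothing bias and the effect of an error in the $k$th input. For $0<\delta\le1/6$, define the nonrandom classes

$$
\mathcal G_k=\big\{g:\ \|g\|_1\le h^{2-\delta},\ \ \min\{\operatorname{Lip}(g+A_k),\operatorname{Lip}(g-B_k)\}\le h^{4\delta}\big\}.
$$

The first alternative in the minimum will serve for the starting values and the second for all later iterates.

**Proposition 2.1.** *Assume (A1)–(A4), (A8) and (A9). There is a constant $C$ such that, with probability tending to one, the following holds simultaneously for all $j$, all $x\in I_j$, all bounded functions $e_k$ and all $g_k\in\mathcal G_k$, $k\neq j$. Every minimizer $\hat\theta(x)$ over $\mathbb R$ of the criterion in (2.1), with $\hat m_0=m_0$ and $\hat m_k=\bar m_k+e_k$, satisfies*

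$$
|\hat\theta(x)-\bar m_j(x)-L_jg(x)|\le\sum_{k\ne j}\|e_k-g_k\|+Ch^{2+\delta}.\tag{2.2}
$$

The event and the constant do not depend on the inputs, so the proposition can be applied at every step of the algorithm.

To describe the bias, let $\Pi_j$ denote conditional expectation given the $j$th coordinate under the probability density proportional to $p$. For $k\ne j$ this means $\Pi_jg_k(x)=\int g_k(v)p_{jk}(x,v)\,dv/p_j(x)$. For a tuple $r=(r_1,\dots,r_d)$ of bounded functions, put $(\Pi r)_j=\sum_{k\ne j}\Pi_jr_k$ and $(Nr)_j=N_jr_j$. By Lemma 4.2 below, the system

$$
g=N(r-\Pi g)\tag{2.3}
$$

has a unique bounded solution, which we denote by $\mathcal Sr$. Since $N\Pi$ annihilates constants, $Nr$ solves (2.3) with $r+\Pi r$ in place of $r$. Thus

$$
\mathcal Sr=Nr-\mathcal S\Pi r.\tag{2.4}
$$

With $\mu=\int v^2K(v)\,dv$, put

$$
c_j=\mu h_j^2\Big(\frac{m_j'p_j'}{p_j}+\frac{m_j''}2\Big),\qquad
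c_{jk}(x)=\frac{\mu h_k^2}{p_j(x)}\int\Big\{m_k'(v)\,\partial_vp_{jk}(x,v)+\frac{m_k''(v)}2p_{jk}(x,v)\Big\}dv .
$$

For $l=\mathrm{BF},\mathrm{SBF}$, let $\beta^l=\mathcal Sr^l$, where

$$
r_j^{\mathrm{BF}}=A_j+c_j,\qquad r_j^{\mathrm{SBF}}=c_j+\sum_{k\ne j}c_{jk}.
$$

These are the biases given by Lee, Mammen and Park (2012). Indeed, their integral equations for BF, and the normal equations of their least squares problem for SBF, both read $\beta^*+\Pi\beta^*=r^l$. Their bias is $N\beta^*$, which equals $\mathcal Sr^l$ by (2.4).

The additional bias is $\gamma^l=-\mathcal Sq$, where

$$
q_j(x)=\bar p_j(x)^{-1}E\big[K_j(x,X_j)R(D_j(x),X)\big],\qquad R(t,u)=F(t|u)-\alpha-tf(0|u).\tag{2.5}
$$

It depends on $l$ through the variables $U_k$. By (A3), $|R(t,u)|\le Ct^2$ for small $t$, so $q$ and $\gamma^l$ are $O(h^2)$.

**Theorem 2.2.** *Assume (A1)–(A6), (A8) and (A9), and put $\delta=\min(\rho^2/20,\Delta_2)$. There is a constant $\vartheta\in[1/2,1)$, depending only on $d$ and $p$, with the following property. Let $\Delta$ be small enough that $C_{\mathrm{iter}}$ can be chosen with*

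$$
\frac{6\Delta}{\log(1/\vartheta)}<5\,C_{\mathrm{iter}}<\frac{\delta}{d\log(2d)},\tag{2.6}
$$

*and let $\nu_n=\lfloor C_{\mathrm{iter}}\log n\rfloor$. Then, for $l=\mathrm{BF}$ and $l=\mathrm{SBF}$ and for $a_j<x<b_j$,*

$$
\sqrt{nh_j}\,\big\{\hat m_j^{[\nu_n]}(x)-m_j(x)-\beta_j^l(x)-\gamma_j^l(x)\big\}\ \xrightarrow{\ d\ }\
\mathcal N\Big(0,\ \frac{\alpha(1-\alpha)f_{X_j}(x)}{f_{\varepsilon,X_j}(0,x)^2}\int K^2\Big).
$$

The published assertion is this one with $\gamma_j^l$ deleted. It is therefore true exactly when $\gamma_j^l(x)=o(n^{-2/5})$.

Condition (2.6) makes explicit the phrases "small enough" and "appropriate choice" in the theorem of LMP. As in their proof, $\Delta$ must be small relative to $\Delta_2$, because the number of cycles is bounded below in terms of the former and above in terms of the latter. No further smallness of $\xi$ or $\Delta_2$ is needed. Like LMP, we make no claim about inconsistent starting values or about iteration until convergence.

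## 3. The additional bias term

Call a sequence of nonrandom functions on $I_j$ *negligible* if it is $O(h^2)$ uniformly and $o(h^2)$ at each fixed interior point. By dominated convergence, its $L_1$ norm is then $o(h^2)$. Since $\mathcal S$ is bounded (Lemma 4.2), identity (2.4) shows that

$$
\mathcal S\text{ maps negligible tuples to negligible tuples.}\tag{3.1}
$$

Under (A3) alone, $h_j^{-2}q_j$ need not converge. Suppose, in this section only, that

$$
f(t|u)=f(0|u)\{1+\lambda(u)t+o(t)\}\qquad(t\to0)
$$

uniformly in $u$, with $\lambda p$ continuous. Then $R(t,u)=\tfrac12\lambda(u)f(0|u)t^2+o(t^2)$.

Fix an interior point $x$. The event that some $X_k$, $k\ne j$, lies within $Ch$ of an endpoint contributes $O(h^3)$ to (2.5). Outside this event, whenever $K_j(x,X_j)\ne0$,

$$
D_j(x)=m_j'(x)(x-X_j)+\sum_{k\ne j}m_k'(X_k)(U_k-X_k)+O(h^2).
$$

The differences $U_k-X_k$ vanish for BF. For SBF they are conditionally independent, with mean zero and variance $\mu h_k^2$. Hence, up to negligible terms,

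$$
q_j=\frac\mu2h_j^2\,\Pi_j\{\lambda(m_j')^2\}\quad(\mathrm{BF}),\qquad
q_j=\frac\mu2\sum_{k=1}^dh_k^2\,\Pi_j\{\lambda(m_k')^2\}\quad(\mathrm{SBF}).\tag{3.2}
$$

By (3.1), the published theorem holds as stated when $\lambda\equiv0$. An example is median regression with smooth symmetric error densities.

**Counterexample.** Let $X$ be uniform on $[-1,1]^2$, and take

$$
h_1=h_2=h,\qquad w_j(x)=\tfrac34(1-x^2),\qquad m_1(x)=m_2(x)=x^2-\tfrac15 .
$$

Let $\varepsilon+z_\alpha$ be standard normal and independent of $X$, where $z_\alpha$ is the standard normal $\alpha$-quantile and $\alpha\ne1/2$. Use

$$
K_j(x,u)=\frac{K((x-u)/h)}{\int_{-1}^1K((v-u)/h)\,dv},\qquad K(v)=\tfrac{35}{32}(1-v^2)_+^3,
$$

and start the algorithms at the true functions. All assumptions of LMP and of their correction hold.

Here $p$ is constant, so $\mathcal S=N$. Also $\lambda\equiv-z_\alpha$. For both methods, (3.2) gives

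$$
\gamma_1^l(x)=2\mu z_\alpha h^2\big(x^2-\tfrac15\big)+o(h^2).
$$

By Theorem 2.2, the limit law of $\sqrt{nh}\,\{\hat m_1^{[\nu_n]}(0)-m_1(0)-\beta_1^l(0)\}$ has mean $-2\mu z_\alpha/5\ne0$.

The term is lost near the end of Section 5.1 of LMP. There, a kernel average of $1\{\varepsilon^i\le m_1(x)-m_1(X_1^i)\}-1\{\varepsilon^i\le0\}$ is linearized with a claimed error of smaller order than $h^2$. But the shift $m_1(x)-m_1(X_1^i)$ is of order $h$, so its square contributes at order $h^2$.

## 4. Proofs

Throughout, $n$ is large. Constants do not depend on $n$, on $x$, on the input functions or on the number of cycles.

### 4.1. Preliminaries

By (A1) and (A3), $p$ is bounded above and away from zero. By (A9), $p_j$ and $p_{jk}$ are Lipschitz continuous. Taylor's formula with step $h$, together with (A2) and (A8), gives $|\partial_xK_j|\le Ch^{-2}$, and hence

$$
\int|K_j(x,u)-K_j(x',u)|\,du\le C|x-x'|/h .
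$$

Thus $C^{-1}\le\bar p_j\le C$ and $\operatorname{Lip}(\bar p_j)\le C/h$. Outside two boundary strips of width $O(h)$ we have $\int K_j(x,u)\,du=1$ and $A_j(x)=0$. Also, $|D_j(x)|\le Ch$ whenever $|x-X_j|=O(h)$. The definitions of $A_j$ and $B_j$ now yield

$$
\|A_j\|\le Ch,\qquad\|A_j\|_1\le Ch^2,\qquad\operatorname{Lip}(A_j)+\operatorname{Lip}(B_j)\le C.\tag{4.1}
$$

The operator $P_{jk}$ has the integral kernel $\bar p_j(x)^{-1}\int K_j(x,u)\tilde p_{jk}(u,v)\,du$. Here $\tilde p_{jk}=p_{jk}$ for BF, and $\tilde p_{jk}(u,v)=\int K_k(v,u')p_{jk}(u,u')\,du'$ for SBF. This kernel is bounded and has Lipschitz constant $C/h$ in $x$. It equals $p_{jk}(x,v)/p_j(x)+O(h)$, except for SBF with $v$ in a boundary strip. Therefore, for functions $g$ on $I_k$,

$$
\|P_{jk}g\|+h\operatorname{Lip}(P_{jk}g)\le C\|g\|_1,\qquad\|(P_{jk}-\Pi_j)g\|\le Ch\|g\|.\tag{4.2}
$$

The first bound also holds with $\Pi_j$ in place of $P_{jk}$. For BF, the second holds with $\|g\|_1$ in place of $\|g\|$.

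**Lemma 4.1.** *Up to negligible terms, $B=r^{\mathrm{BF}}-A-\Pi A-q$ for BF and $B=r^{\mathrm{SBF}}-q$ for SBF. In particular, $\|B\|\le Ch^2$.*

*Proof.* Let $\phi$ be a function on $I_k$ that is bounded by $C$ together with its first two derivatives. Split $m_k(u)-\bar m_k(v)$ into $m_k'(v)(u-v)-A_k(v)$ and the remainder of the first order Taylor expansion. The first part integrates to zero against $K_k(v,\cdot)$, so in its product with $\phi(u)$ we may replace $\phi(u)$ by $\phi(u)-\phi(v)$. Both parts then contribute $O(h^2)$ uniformly in $v$. Expanding at fixed interior points gives

$$
\int K_k(v,u)\phi(u)\{m_k(u)-\bar m_k(v)\}\,du=\mu h_k^2\big(m_k'\phi'+\tfrac12m_k''\phi\big)(v)+\text{negligible},\tag{4.3}
$$

uniformly in $\phi$.

By (2.5),

$$
\bar p_j(x)\{B_j(x)+q_j(x)\}=-E\big[K_j(x,X_j)f(0|X)D_j(x)\big].
$$

Consider the summands of $D_j(x)$ separately. By (4.3) with $k=j$ and $\phi=p_j$, the $j$th summand contributes $c_j$ plus a negligible term to $B_j+q_j$.

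Now let $k\ne j$. For BF, the $k$th summand contributes $-P_{jk}A_k=-\Pi_jA_k+O(h^3)$. For SBF, apply (4.3) to $\phi=p_{jk}(y,\cdot)$ and integrate over $v$. The contribution is

$$
\bar p_j(x)^{-1}\int K_j(x,y)p_j(y)c_{jk}(y)\,dy+o(h^2).
$$

This equals $c_{jk}(x)+o(h^2)$, because $h_k^{-2}c_{jk}$ is a fixed continuous function by (A9). ∎

**Lemma 4.2.** *System (2.3) has a unique bounded solution $\mathcal Sr$, and $\|\mathcal Sr\|\le C\|r\|$. There is $\vartheta\in[1/2,1)$, depending only on $d$ and $p$, such that $\nu$ cycles of the updates*

$$
g_j\leftarrow N_j\Big(r_j-\sum_{k\ne j}\Pi_jg_k\Big),\qquad j=1,\dots,d,\tag{4.4}
$$

*take any bounded tuple $g$ to within $C\vartheta^\nu(\|g\|+\|r\|)$ of $\mathcal Sr$.*

*Proof.* A cycle is a map $g\mapsto Tg+T'r$ with bounded linear operators $T$ and $T'$. Its fixed points are the solutions of (2.3). It suffices to show $\|T^\nu\|\le C\vartheta^\nu$, since then $\mathcal S=\sum_{\nu\ge0}T^\nu T'$ has all the stated properties. So take $r=0$.

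Let $\sigma$ denote standard deviation under the density proportional to $p$. It is within constant factors of the standard deviation under the uniform distribution, for which the coordinates are independent. Hence

$$
\sum_k\sigma(g_k)\le C\sigma\Big(\sum_kg_k\Big).\tag{4.5}
$$

Let $v_j$ be the sum of the components, minus its mean, after the $j$th step of a cycle. Then $v_j=v_{j-1}-\Pi_jv_{j-1}$. Thus $v_j$ is uncorrelated with all functions of the $j$th coordinate, and Pythagoras' theorem gives

$$
\Lambda^2:=\sum_{j=1}^d\sigma^2(v_j-v_{j-1})=\sigma^2(v_0)-\sigma^2(v_d).
$$

If $g$ is the tuple at the end of the cycle, then by (4.5)

$$
\sigma^2(v_d)=\sum_j\operatorname{Cov}(v_d-v_j,g_j)\le\sqrt d\,\Lambda\sum_j\sigma(g_j)\le C\Lambda\,\sigma(v_d).
$$

So $\sigma^2(v_d)\le C^2\{\sigma^2(v_0)-\sigma^2(v_d)\}$. This gives $\sigma(v_d)\le\vartheta\sigma(v_0)$ for some $\vartheta\in[1/2,1)$.

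By (4.5), the components of $T^{\nu-1}g$ have standard deviations at most $C\vartheta^\nu\|g\|$, for any bounded $g$. One more cycle turns this into a uniform bound, because $\|N_j\Pi_jg_k\|\le C\sigma(g_k)\le C\|g_k\|$ for $k\ne j$. ∎

### 4.2. Proof of Proposition 2.1

**Step 1. A union bound.** Let $\bar\phi$ be the average of $n$ independent copies of a variable $\phi$ with $|\phi|\le b$. Bernstein's inequality states that

$$
P(|\bar\phi-E\phi|>t)\le2\exp\{-nt^2/(2E\phi^2+4bt/3)\}.
$$

Consider a nonrandom family of at most $e^H$ functions of $(X,\varepsilon)$ with $|\phi|\le C/h$ and $E|\phi|\le Cs$, where $\log n\le H\le nhs$. Then $E\phi^2\le Cs/h$. If $t$ is a large multiple of $\sqrt{sH/(nh)}$, the bound above is at most $2e^{-2H}$. Hence, with probability tending to one,

$$
\max_\phi|\bar\phi-E\phi|\le Ch^2\sqrt{sH}.\tag{4.6}
$$

Fix an equispaced grid of mesh about $1/n$ in $I_j$. For $x$ in the grid, apply (4.6) with $s=1$ and $H=C\log n$ to $K_j(x,X_j)\{\alpha-1(\varepsilon\le0)\}$ and to $h$ times its derivative in $x$. Both functions have Lipschitz constant $Ch^{-2}$ in $x$, so leaving the grid costs $O(h^3)$. With probability tending to one, therefore,

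$$
\|\zeta_j\|+h\operatorname{Lip}(\zeta_j)\le Ch^2\sqrt{\log n}.\tag{4.7}
$$

On this event, (4.1), (4.2) and Lemma 4.1 give a constant $C_0$ such that, whenever all $g_k\in\mathcal G_k$,

$$
\|L_jg\|\le C_0h^{2-\delta},\qquad\operatorname{Lip}(\bar m_j+L_jg)\le C_0.\tag{4.8}
$$

**Step 2. The net.** For $g\in\mathcal G_k$, let $\tilde g$ be whichever of $g+A_k$ and $g-B_k$ has the smaller Lipschitz constant. Then $\operatorname{Lip}(\tilde g)\le h^{4\delta}$ and $\|\tilde g\|_1\le Ch^{2-\delta}$. It follows that $\|\tilde g\|+\|g\|\le Ch^{4\delta}$.

Divide $I_k$ into $O(h^{-2+3\delta})$ intervals of length at most $h^{2-3\delta}$. Record the integer parts of $\tilde g/h^{2+\delta}$ at their left endpoints, and record which of the two centerings was used. The first integer has at most $n$ possible values, and consecutive integers differ by at most one. Two functions with the same record are within $3h^{2+\delta}$ of each other.

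Choosing one member of $\mathcal G_k$ for each record gives a nonrandom $3h^{2+\delta}$-net with at most $\exp(Ch^{-2+3\delta})$ elements. By (4.2), moving each $g_k$ to the net changes both sides of (2.2) by $O(h^{2+\delta})$. We may thus assume that each $g_k$ belongs to the net.

**Step 3. Linearization on the net.** The criterion in (2.1) is convex in $\theta$. For the inputs in the proposition, its right derivative divided by $n$ is

$$
\Psi(x,\theta,e)=\frac1n\sum_{i=1}^nK_j(x,X_j^i)\Big[E_U\,1\Big\{Y^i\le m_0+\theta+\sum_{k\ne j}(\bar m_k+e_k)(U_k^i)\Big\}-\alpha\Big].
$$

Let $x$ be a grid point, and let $t\in n^{-1}\mathbb Z$ with $|t|\le2C_0h^{2-\delta}$. Write $D=D_j(x)$ and $W=t+\sum_{k\ne j}g_k(U_k)$. Then $\Psi(x,\bar m_j(x)+t,g)=-\bar p_j(x)\zeta_j(x)+\bar\phi_1+\bar\phi_2$, where

$$
\begin{aligned}
\phi_1&=K_j(x,X_j)\,E_U\{1(\varepsilon\le D)-1(\varepsilon\le0)\},\\
\phi_2&=K_j(x,X_j)\,E_U\{1(\varepsilon\le D+W)-1(\varepsilon\le D)\}.
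\end{aligned}
$$

The function $\phi_1$ does not involve $t$ or $g$. It has mean $-\bar p_j(x)B_j(x)$, and $E|\phi_1|\le Ch$. By (4.6) with $s=h$ and $H=C\log n$, its average differs from its mean by at most $Ch^{5/2}\sqrt{\log n}\le h^{2+\delta}$.

For $\phi_2$, note that $|D|+|W|\le Ch^{4\delta}$ wherever the kernel is nonzero. By (A3) and (4.2),

$$
E|\phi_2|\le CE[K_j(x,X_j)|W|]\le Ch^{2-\delta},\qquad
E\phi_2=\bar p_j(x)\Big\{t+\sum_{k\ne j}P_{jk}g_k(x)\Big\}+O(h^{4\delta}h^{2-\delta}).
$$

Apply (4.6) with $s=h^{2-\delta}$ and $H=Ch^{-2+3\delta}$. The resulting deviation is at most $Ch^2\sqrt{sH}\le Ch^{2+\delta}$. So, with probability tending to one,

$$
\big|\Psi(x,\bar m_j(x)+t,g)-\bar p_j(x)\{t-L_jg(x)\}\big|\le Ch^{2+\delta}\tag{4.9}
$$

for all $j$ and all the finitely many $(x,t,g)$ under consideration.

**Step 4. Monotonicity.** Suppose that (4.7) and (4.9) hold. Take any $x\in I_j$ and its nearest grid point $x'$. Choose $t_\pm\in n^{-1}\mathbb Z$ within $1/n$ of $L_jg(x')\pm Mh^{2+\delta}$, and put $\theta_\pm=\bar m_j(x')+t_\pm$. For a large constant $M$, (4.8) and (4.9) give $\pm\Psi(x',\theta_\pm,g)\ge h^{2+\delta}$.

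With its other arguments fixed, $\Psi$ changes by only $O(h^{-2}/n)=O(h^3)$ when $x'$ is replaced by $x$. Moreover, $\Psi$ is nondecreasing in $\theta+\sum_{k\neq j}e_k$. With $\omega=\sum_{k\ne j}\|e_k-g_k\|$, we conclude that

$$
\Psi(x,\theta_--\omega,e)\le\Psi(x,\theta_-,g)<0<\Psi(x,\theta_+,g)\le\Psi(x,\theta_++\omega,e).
$$

Every minimizer therefore lies in $[\theta_--\omega,\theta_++\omega]$. By (4.8), $\theta_\pm=\bar m_j(x)+L_jg(x)+O(h^{2+\delta})$. This proves (2.2). ∎

### 4.3. Proof of Theorem 2.2

Take $\vartheta$ from Lemma 4.2 and put $\kappa=6\Delta$. By (2.6), $0<\kappa<\delta\le1/20$.

**Step 1. The starting values.** Let $s_k=\tilde m_k-m_k$. By (A5) and (A6), $s_k=O_P(h^{2-5\Delta})$ uniformly on the interval in (A5). By the mean value theorem, each subinterval of length $h$ contains a point at which $s_k'=O_P(h^{1-5\Delta})$, again uniformly. Every point of $I_k$ is within $O(h)$ of such a point. The Hölder condition in (A6) therefore gives

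$$
\operatorname{Lip}(s_k)=O_P(h^{1-5\Delta}+h^{\rho-5\xi}).
$$

Both exponents exceed $4\delta$. For the second one, note that $\Delta>0$ means $5\Delta_1<2\rho/(2+3\rho)$, so that $5\xi<\rho-\rho^2/(2+3\rho)\le\rho-4\delta$.

It follows that $s_k=O_P(h)$ on the boundary strips, and hence $\|s_k\|_1=O_P(h^{2-5\Delta})$. Thus, with probability tending to one,

$$
\|\hat m_k^{[0]}-m_k-s_k\|\le h^{2+\delta},\qquad\operatorname{Lip}(s_k)\le h^{4\delta},\qquad\|s_k\|_1\le h^{2-\kappa}.\tag{4.10}
$$

In Steps 2 and 3 we work on the event where (2.2), (4.7) and (4.10) hold.

**Step 2. A linear comparison sequence.** Start from $g_k^{[0]}=s_k-A_k$, $k\ge2$. These functions belong to $\mathcal G_k$ by (4.1) and (4.10). In the first cycle, update by $g_j\leftarrow N_jL_jg$. In all later cycles, use (4.4) with $r=\zeta+B$.

By (4.2), (4.7) and Lemma 4.1, we have $\|r\|+\|g^{[1]}\|\le Ch^{2-\kappa}$. Lemma 4.2 then gives, for all $\nu\ge1$,

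$$
\|g^{[\nu]}\|\le Ch^{2-\kappa},\qquad\|g^{[\nu]}-\mathcal S(\zeta+B)\|\le C\vartheta^\nu h^{2-\kappa}.\tag{4.11}
$$

By (4.2) and (4.7), $\operatorname{Lip}(g_j^{[\nu]}-B_j)\le Ch^{1-\kappa}\le h^{4\delta}$ for $\nu\geq1$. Hence $g_j^{[\nu]}\in\mathcal G_j$ throughout. The second bound in (4.2) shows that each later update differs from $N_jL_jg$ by at most $Ch^{3-\kappa}\le h^{2+\delta}$.

**Step 3. Comparison with the quantile iterates.** First let the minimization in (2.1) run over $\mathbb R$. Put $e_k=\hat m_k^{[0]}-\bar m_k$ until component $k$ is first updated, and $e_k=\hat m_k-m_k-N_kA_k$ afterwards. Then $\bar m_k+e_k$ differs from the current $\hat m_k$ by a constant of size $O(h^2)$.

Adding constants to the inputs or to the intercept shifts all minimizers by one common constant, which $N_j$ removes. So an update replaces $e_j$ by $N_j(\hat\theta-\bar m_j)$, with $\hat\theta$ as in Proposition 2.1.

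Suppose that $\max_{k\ne j}\|e_k-g_k\|\le\omega$ before an update. Since $N_j$ has norm at most 2, Step 2 and (2.2) show that afterwards

$$
\|e_j-g_j\|\le2(d-1)\omega+Ch^{2+\delta}.
$$

Initially we may take $\omega=h^{2+\delta}$, by (4.10). By induction, all discrepancies during the first $\nu$ cycles are at most $C(2d)^{d\nu}h^{2+\delta}$.

Recall that $\log n=5\log(1/h)$. The two inequalities in (2.6) give

$$
\vartheta^{\nu_n}h^{2-\kappa}=o(h^2),\qquad(2d)^{d\nu_n}h^{2+\delta}=o(h^2).
$$

Together with (4.11), this proves the uniform expansion

$$
\hat m^{[\nu_n]}-m=NA+\mathcal SB+\mathcal S\zeta+o_P(h^2).\tag{4.12}
$$

We now check that the restriction to $\Theta$ is inactive. The bounds above show that every unrestricted minimizer in (2.1) satisfies $\hat m_0+\hat\theta=m_0+m_j+o(1)$, uniformly in $x$ and over all updates. Under each of the three rules, the intercept then stays within $o_P(1)$ of $m_0$, uniformly over the updates. For the second rule, integrate the last relation against $w_j$. For the third, note that the residuals differ uniformly by $o(1)$ from $m_0+\varepsilon^i$.

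By induction over the updates, all unrestricted minimizers lie in $\Theta$ with probability tending to one. The restricted and unrestricted problems then have the same minimizers, so (4.12) holds for (2.1) as stated.

**Step 4. The bias.** Fix $x\in(a_j,b_j)$. For BF, (2.4) gives $NA=\mathcal S(A+\Pi A)$. For SBF, we use instead that

$$
N_jA_j(x)=-\int A_jw_j=O(h^3),
$$

which holds because $w_j=O(h)$ on the boundary strips. In both cases, Lemma 4.1 and (3.1) yield

$$
(NA+\mathcal SB)_j(x)=\beta_j^l(x)+\gamma_j^l(x)+o(h^2).\tag{4.13}
$$

**Step 5. The stochastic term.** Let $\phi$ be bounded and nonrandom. Since $\int K_k(v,u)\,dv=1$, the integral $\int\zeta_k\phi$ is an average of $n$ independent centered variables bounded by $C\|\phi\|$. Hence $E|\int\zeta_k\phi|\le C\|\phi\|n^{-1/2}$. Apply this to $\phi=w_k$ and to the integrals over $v$ in

$$
p_j(y)\,\Pi_j\zeta_k(y)=\int\zeta_k(v)p_{jk}(a_j,v)\,dv+\int_{a_j}^y\!\int\zeta_k(v)\,\partial_up_{jk}(u,v)\,dv\,du .
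$$

We obtain $E\|N\zeta-\zeta\|+E\|\Pi\zeta\|=O(n^{-1/2})$. By (2.4),

$$
\|\mathcal S\zeta-\zeta\|=O_P(n^{-1/2})=o_P(h^2).\tag{4.14}
$$

Finally, $\sqrt{nh_j}\,\zeta_j(x)$ is a sum of independent centered variables, each bounded by $C(nh)^{-1/2}$. Its variance is

$$
\frac{\alpha(1-\alpha)\,h_jE K_j(x,X_j)^2}{\bar p_j(x)^2}\ \longrightarrow\ \frac{\alpha(1-\alpha)f_{X_j}(x)}{p_j(x)^2}\int K^2,
$$

and $p_j(x)=f_{\varepsilon,X_j}(0,x)$. Lindeberg's theorem and (4.12)–(4.14) complete the proof. ∎
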